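# Horizon-Free Learning against an Adversary in Finite Stochastic Games and Finite-State Golog Programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that the number of episodes needed to learn to play a finite zero-sum stochastic game against an arbitrary adversary does not depend on the length of the episodes. The game has $S$ states, $A$ and $B$ actions, and unknown but stationary transitions and rewards. We assume that rewards lie in $[0,1]$, that the value of every state is at most 1, and that states and actions are observed. If the game terminates with probability 1 under all policies, then our learner has expected regret $O(S^{3/2}AB\sqrt{K\log K})$ against the value of the game in $K$ episodes, however long they last. For a fixed horizon $H$, the expected regret is $O(S^{5/4}(AB)^{1/2}K^{3/4}\sqrt{\log K})$, with no dependence on $H$. To our knowledge, bounds entirely free of the horizon were previously known only for a single agent. The learner replaces count-based exploration bonuses by accounts that it spends and refills within an episode. We also show that a learner that commits to a Markov policy before each episode, visible to the adversary, has regret $\Omega(\min\{K,\log^* H\})$ already in a game with two states. The upper bounds apply to game-theoretic Golog programs with finitely many joint states.

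**Contents.** 1 Introduction. 2 Preliminaries. 3 Clocks and Value Tables. 4 Learning Algorithm. 5 Example. 6 Regret Results. 7 Conclusion. Appendix A: Proofs.

## 1 Introduction

Decision-theoretic agent programming lets a programmer fix part of a behavior and leave the remaining choices to an optimizer [4]. The language AGTGolog of Finzi and Lukasiewicz [9] does this in the presence of an adversary, when the probabilities and rewards of the domain have to be learned. Its learning algorithm is a variant of minimax Q-learning [13]. That algorithm is analyzed in the limit, chooses the actions of both sides, and keeps a separate table for every number of remaining steps. Its authors point to applications in which the horizon is very small.

Programs with loops, however, may run for a long time, and a real adversary does not take part in the agent's exploration plan. How many runs does it cost to learn against such an adversary, and must this number grow with the length of a run?

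**Example 1 (Courier Domain)** A courier can wait for a lift or dash along the road. An adversary can guard the road or jam the lift.

> **while** $\neg over$ **do** **choice**($\boldsymbol a$: $wait \mid dash$) $\parallel$ **choice**($\boldsymbol o$: $guard \mid jam$).

| | $guard$ | $jam$ |
|---|---|---|
| $wait$ | delivery with probability $p$ | nothing happens |
| $dash$ | capture | delivery with probability $q$ |

Delivery ends the run with reward 1, and capture ends it with reward 0. Otherwise the loop repeats, for at most $H$ steps. If $pqH=30$, then dashing with probability $p/10$ at each step delivers with probability at least $4/5$. But $p$ is unknown, and it may lie on any of about $\log H$ scales.

For a single agent, Jiang and Agarwal [11] asked whether long horizons make learning harder when the total reward is bounded. Wang et al. [20] reduced the dependence on $H$ to a polylogarithmic one. Li, Wang, and Yang [12] removed it, at a cost exponential in the number of states. Zhang, Ji, and Du [23] obtained a polynomial bound, and Zhou et al. [25] recently proved regret $\tilde O(\sqrt{SAK}+S^8A^3)$, with no logarithm of $H$.

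Learning against an adversary has been studied since R-max [5], see for example [21, 22, 19, 14]. These bounds grow polynomially with the horizon or with a mixing or diameter parameter. Recent guarantees for turn-based reachability games depend on an expected distance to the target and require both players to learn together [1].

The single-agent methods do not carry over. The usual bonus of order $1/n$ for an action tried $n$ times sums to a logarithm of the number of steps. Horizon-free algorithms avoid this sum by first trying each action about as often as any policy could. An adversary can prevent that.

**Example 2 (Courier Domain cont'd)** The courier samples the lift only while the adversary guards the road, so the adversary decides how many samples there are. A courier that dashes with a probability of order $1/n$ after $n$ fruitless samples runs a constant risk of capture each time the adversary doubles $n$. A courier that dashes much less often may run out of time while the lift is jammed.

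We show that the horizon can nevertheless be removed. All results concern stationary games with rewards in $[0,1]$, values at most 1, and observed states and actions. The contributions are as follows.

- For games that terminate with probability 1 under all policies, we give a learner with expected regret $O(S^{3/2}AB\sqrt{K\log K})$ against any adversary. It needs no bound on the running time or on the smallest probability. The dependence on $K$ is optimal up to the factor $\sqrt{\log K}$.

- For a fixed horizon $H$, we obtain expected regret $O(S^{5/4}(AB)^{1/2}K^{3/4}\sqrt{\log K})$. Hence $\tilde O(S^5A^2B^2/\varepsilon^4)$ episodes suffice for average regret $\varepsilon$, whatever $H$ is. Even for a single agent, this bound becomes nontrivial earlier than that of [25], although it is weaker for large $K$.

- We show that no learner that commits to a visible Markov policy before each episode has horizon-free regret. It loses $\Omega(\min\{K,\log^*H\})$ in the Courier Domain.

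The main new device is a system of exploration accounts. Every joint action in every state has an account, whose balance is its bonus and is halved when the action is played. When the bonuses in a state no longer support the value estimate of that state, all its accounts receive the same credit, and the estimate falls by a small multiple of this credit. This bounds the total bonus outright. We then show that an estimate can fall below the true value only in proportion to the expected number of rare outcomes that the learner gets to see.

Several other ingredients have precedents. Strategies steered by a running balance go back to Blackwell and Ferguson [3] and Mertens and Neyman [15], for known games. Charging regret to the total decrease of a value table follows Efroni et al. [8]. Our variation bound is a discrete form of Tanaka's formula, and it plays the role of Solan's stability theorem for relative perturbations [18]. Replacing a deadline by a chain of memoryless phases is due to Carr [6], and the bound on the total variation of the finite-horizon values is used in [24]. The Courier Domain is a relative of the hide-or-run game [7].

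Section 2 fixes the model, and Section 3 introduces clocks and value tables. Section 4 describes the learner. Section 5 returns to the Courier Domain and gives the lower bound. Section 6 states the regret bounds, and Section 7 concludes. All proofs are in Appendix A.

## 2 Preliminaries

### 2.1 Stochastic Games

A game has a set $\mathcal S$ of $S$ states, including an absorbing state $\bot$ without rewards. The agent has $A$ actions and the opponent has $B$. In a state $s\ne\bot$, they simultaneously choose actions $a$ and $b$. We call $c=(s,a,b)$ a *move*. Nature then draws an *outcome* $o=(r,s')$, consisting of a reward and a next state, with probability $P(o\mid c)$.

We assume $r\in\{0,1\}$. This loses nothing, since the learner can replace a reward $r\in[0,1]$ by a coin with bias $r$. There are thus at most $d=2S^2AB$ pairs $(c,o)$.

We write $\operatorname{val}$ for the value of a matrix game in which the agent maximizes. The Shapley operator [17] is

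$$(Tv)(s)=\operatorname{val}_{a,b}\ \sum_{o=(r,s')}P(o\mid s,a,b)\,(r+v(s')).$$

It is monotone and commutes with adding constants, so it is nonexpansive in the maximum norm. We consider two kinds of episodes.

- *Fixed horizon.* An episode has $H$ steps. Its value is $V=V_H$, where $V_0=0$ and $V_h=TV_{h-1}$.
- *Terminating games.* An episode lasts until $\bot$ is reached, which is assumed to happen with probability 1 from every state under all policies. Then the expected length is bounded over all policies, and the value $V$ exists and satisfies $V=TV$ and $V(\bot)=0$ [17, 16]. Discounted games are a special case, with the discount as a probability of termination.

Throughout, we assume **$V(s)\le 1$ for all states $s$**. This holds for goal-directed tasks, and more generally whenever the total reward from every state is at most 1. If values are at most some known $v\ge1$, one divides the rewards by $v$, and all upper bounds are multiplied by $v$.

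### 2.2 Finite-State Programs

A joint state in [9] consists of a state formula, a remaining program, and a remaining horizon. We drop the last component. Call an AGTGolog program *finite-state* if it has finitely many remaining programs and there is a finite partition of the situations into state formulas with three properties:

1. It decides all tests and preconditions in the program.
2. It refines the probability and reward partitions of the domain theory.
3. A cell and a deterministic action component together determine the next cell.

We count the program choices made between two actions as part of the agent's next action, and we send finished or blocked runs to $\bot$. The runs are then the plays of a game as in Section 2.1, whose other states are the pairs of a cell and a remaining program.

Programs without recursive procedures over finite domains are finite-state. So are such programs over infinite domains, if regression generates only finitely many inequivalent formulas from their tests, preconditions, and partitions. The parameter $S$ counts joint states, not objects or situations.

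### 2.3 Regret

The learner knows $S$, $A$, $B$, the number $K$ of episodes, and $H$ if there is one. It does not know $P$. After each step, it observes $b$ and $o$.

The opponent is arbitrary. It knows $P$, the learner, the entire past, and the learner's current mixed action, but not the action drawn from it. It also chooses the start state $s^k\neq\bot$ of each episode. If $R_k$ is the total reward in episode $k$, then

$$\mathit{Regret}=\mathbf E\sum_{k=1}^K\big(V(s^k)-R_k\big).$$

### 2.4 Sums of Geometric Variables

Let $X$ be a sum of $i$ independent geometric variables on $\{1,2,\dots\}$ with a common parameter. Janson [10, Theorems 2.1 and 3.1] shows that $\Pr(X\ge t\,\mathbf EX)$ for $t\ge1$, and $\Pr(X\le t\,\mathbf EX)$ for $0<t\le1$, are at most $e^{-i(t-1-\ln t)}$. Hence

$$\Pr\big(|X/\mathbf EX-1|\ge\varepsilon\big)\le 2e^{-i\varepsilon^2/3}\qquad(0<\varepsilon\le\tfrac12).\tag{1}$$

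The bound does not depend on the parameter. We put $\beta=5\ln(2K)$.

## 3 Clocks and Value Tables

The learner does not keep a value for every number of remaining steps. It uses a *clock* $(M,\lambda)$ with an integer $M\ge1$ and $\lambda\in[0,1]$. A counter $j$ starts each episode at $M$. After each step, it *ticks* down by one with probability $\lambda$, independently of everything else.

A *table* $W$ has entries $W_j(s)\in[0,2]$ for $0\le j\le M$, with $W_0=0$ and $W_j(\bot)=0$. A table $U$ is a *subsolution* if

$$U_j\le T\big((1-\lambda)U_j+\lambda U_{j-1}\big)\qquad(1\le j\le M).$$

For a terminating game, the clock $(1,0)$ has the subsolution $U_1=V$. For a fixed horizon, the clock $(H,1)$ has the subsolution $U_j=V_j$. The next result shows that a much smaller clock is almost as good.

**Proposition 3** *Let $V_H\le1$, $M\ge12\beta$, and $H\ge2M$. Put $\eta=\sqrt{3\beta/M}$ and $\lambda=(1+\eta)M/H$. Then the clock $(M,\lambda)$ has a subsolution $U$ with*
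$$U_M\ge V_H-6S\eta-2e^{-\beta}.$$
*The counter is still positive after $H$ steps with probability at most $2e^{-\beta}$.*

## 4 Learning Algorithm

The learner maintains a table $W$, estimates of the probabilities, and an account $g(c)\ge0$ for each move $c$. Its parameters are

$$i_0=\lceil12\beta\rceil,\qquad m=\Big\lceil\frac{MK}{SAB}\Big\rceil,\qquad \kappa=\sqrt{\frac{M}{S\beta K}},\qquad \varepsilon_i=\sqrt{\frac{3\beta}{i}}.$$

### 4.1 Estimates

When the outcome $o$ of the move $c$ occurs for the $i$-th time, with $i\le m$, the learner sets $\hat P(o\mid c)=i/n$ and $\varepsilon(c,o)=\varepsilon_i$. Here $n$ is the number of executions of $c$ so far. At all other times, these numbers stay unchanged.

The outcome is *known* for $c$ once it has occurred $i_0$ times and has an estimate with $i\ge i_0$. Then $\varepsilon(c,o)\le\frac12$. The estimates of a move need not sum to 1.

### 4.2 Updating Step

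Suppose the counter is $j$ and the state is $s$. Put

$$Z=(1-\lambda)W_j+\lambda W_{j-1},\qquad \Delta(r,s')=r+Z(s')-Z(s)\in[-2,3].$$

The learner forms the $A\times B$ matrix

$$Q(a,b)=Z(s)-W_j(s)+\sum_{o\text{ known for }c}\hat P(o\mid c)\big(\Delta(o)+\varepsilon(c,o)|\Delta(o)|\big)+3g(c),$$

where $c=(s,a,b)$. This is an estimate of the expected one-step gain over $W_j(s)$, with the account standing in for all outcomes that are not yet known.

A *recharge by $\rho$* adds $\rho$ to every account $g(s,a,b)$ of the current state and subtracts $\kappa\rho$ from $W_j(s)$. The quantities $Z$, $\Delta$, and $Q$ change accordingly.

**Algorithm 1** $\mathit{Learn}(K,M,\lambda)$

```
 1: W_j(s) := 2 for all j ≥ 1 and s ≠ ⊥;  g(c) := 1 for all moves c;
 2: for each of the K episodes do
 3:   j := M;  s := the start state;
 4:   while j > 0, s ≠ ⊥, and the episode is not over do
 5:     recharge by the least ρ in [0, W_j(s)/κ] that makes val Q ≥ 0
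          (by W_j(s)/κ if there is none);
 6:     draw a from an optimal strategy for Q;  observe b and (r, s');
 7:     g(s,a,b) := g(s,a,b)/2;  update the estimates;
 8:     s := s';  with probability λ, set j := j − 1
 9:   end while;
10:   play arbitrarily, without updates, in any remaining steps
11: end for.
```

Every entry of $Q$ is continuous and increasing in $\rho$. So line 5 is a one-dimensional root search over matrix games. The learner stores $O(SM+S^2AB)$ numbers.

## 5 Example

**Example 4 (Courier Domain cont'd)** Informally, the accounts work as follows. While the adversary jams the lift, time passes without reward, and the learner has to recharge. The account of $(wait,guard)$ is credited but not used, so it grows. It offsets the loss from $(dash,guard)$, and the courier can dash more often. Whenever the adversary guards the road against a waiting courier, this account is halved, and the courier becomes cautious again.

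The reaction takes place within the episode. A *Markov learner* instead chooses, before each episode, a mixed action for every state and step, and the opponent sees this policy. The usual episodic learners based on value iteration are of this kind. They cannot be horizon-free. Below, $\log^*$ is the iterated logarithm.

**Theorem 5** *There is a constant $c_0$ such that the following holds for all $K$ and $H$ with $\log^*H>c_0$. For every Markov learner, there are probabilities $p,q$ and an opponent in the Courier Domain with horizon $H$ such that*
$$\mathit{Regret}\ge\tfrac12\min\{K,\ \log^*H-c_0\}.$$

## 6 Regret Results

Fix a clock and a subsolution $U$, in either of the two settings of Section 2.1. Four preparatory results lead to the main theorems. In these four, we assume

$$M\le K,\qquad S\le K,\qquad MK\ge768\,\beta S^3AB.\tag{2}$$

Outside this range, the regret bound will be trivial. Note that (2) gives $m\ge i_0$ and $16S\varepsilon_m\le1$.

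Call the estimates *valid* if $|P(o\mid c)-\hat P(o\mid c)|\le\varepsilon(c,o)\hat P(o\mid c)$ for all known outcomes. Let $G(c)$ be the true total probability of the outcomes not yet known for $c$. For $c=(s,a,b)$, define

$$Q^\circ(a,b)=\sum_{o=(r,s')}P(o\mid c)\,(r+Z(s'))-W_j(s),$$

$$\xi(c)=4\sum_{o\text{ known for }c}\varepsilon(c,o)P(o\mid c)|\Delta(o)|+3g(c)+2G(c).$$

The first result compares $Q$ with the true gain $Q^\circ$.

**Proposition 6** *With probability at least $1-K^{-2}$, the estimates are valid at all times. Whenever they are valid,*
$$3\big(g(c)-G(c)\big)\le Q(a,b)-Q^\circ(a,b)\le\xi(c),$$
*and line 5 ends with $\operatorname{val}Q\ge0$.*

A step of the inner loop is *counted* if the estimates have been valid up to its start. An episode is counted if its first step is. Sums over $t$ range over the counted steps of all episodes. A subscript $t$ refers to the moment after the recharge $\rho_t$ of step $t$. The move of this step is $c_t=(s_t,a_t,b_t)$, and its outcome is $o_t=(r_t,s'_t)$.

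The second result bounds the total bonus, without reference to the number of steps.

**Proposition 7** *In every run,*
$$\sum_t\kappa\rho_t\le2SM\qquad\text{and}\qquad\sum_tg_t(c_t)\le2SAB\,(1+2M/\kappa).$$
*Moreover, $\mathbf E\sum_tG_t(c_t)\le d\,i_0$.*

The accounts are not confidence bounds, since $g(c)$ is often far below $G(c)$. The third result shows that the table stays almost optimistic all the same. Put $e=\max_{j,s}\big(U_j(s)-W_j(s)\big)$, which is nonnegative because $U_0=W_0$.

**Proposition 8** *At the start of every counted episode, $e\le\kappa\sum_tG_t(c_t)$, where the sum is over the preceding steps.*

The fourth result bounds the total movement of the value estimate along the play. Define

$$R=\mathbf E\sum_tr_t,\qquad \Xi=\mathbf E\sum_t\xi_t(c_t),\qquad \Lambda=\mathbf E\sum_t|\Delta_t(o_t)|.$$

**Proposition 9** $\ \Lambda\le S\,(3R+2\Xi+10MK)$.

Call an episode *cut* if the horizon ends it while $j>0$ and $s\ne\bot$. The four propositions combine into the following bound, in which (2) is no longer assumed.

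**Theorem 10** *There is an absolute constant $C$ such that, for every clock $(M,\lambda)$, every subsolution $U$, and every opponent, Algorithm 1 satisfies*
$$\mathbf E\sum_{k=1}^K\big(U_M(s^k)-R_k\big)\le C\,S^{3/2}AB\sqrt{\beta MK}+2\,\mathbf E[\text{number of cut episodes}].$$

Choosing the clock gives our main result.

**Theorem 11** *Consider a stationary game with $S$ states, $A$ and $B$ actions, rewards in $[0,1]$, and values at most 1, in which states and actions are observed. There is an absolute constant $C'$ such that the following hold against every opponent.*

*(a) If the game is terminating, then $\mathit{Learn}(K,1,0)$ has*
$$\mathit{Regret}\le C'\,S^{3/2}AB\sqrt{K\ln(2K)}.$$

*(b) For every fixed horizon $H$, there is a clock, depending only on $S,A,B,K,H$, for which Algorithm 1 has*
$$\mathit{Regret}\le C'\,S^{5/4}(AB)^{1/2}K^{3/4}\sqrt{\ln(2K)}.$$

By Section 2.2, both bounds hold for finite-state AGTGolog programs that satisfy these assumptions. Two-armed bandits are terminating games and force regret $\Omega(\sqrt K)$ [2], so the exponent of $K$ in (a) is optimal.

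## 7 Conclusion

In a finite stationary game with nonnegative rewards and bounded value, an agent can learn to secure the value against any observed adversary in a number of episodes that is independent of their length. The adversary controls which experiments are possible, but it cannot turn a long horizon into a large loss. It can do so, by an unbounded amount, against an agent that commits to a visible Markov policy for each episode.

Our bounds count episodes, not elementary steps, and they hold in expectation. We do not know whether the rate $K^{3/4}$ for a fixed horizon can be lowered to $\sqrt K$ with no dependence on $H$. We also do not claim that the powers of $S$, $A$, and $B$ are optimal. A further question is whether the horizon can be removed when the adversary's actions are hidden.

## Appendix A: Proofs

**Proof of Proposition 3.** Since $\eta\le\frac12$, we have $\lambda\le\frac34$. Consider the game on pairs $(j,s)$ that ends when $j=0$ or $s=\bot$, with no other time limit. It is terminating. Its value $U$ is nonnegative and satisfies the subsolution inequality with equality.

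Let $X$ be the number of steps that the counter needs to go from $M$ to 0. Its mean is $\mu=M/\lambda=H/(1+\eta)$. By (1), $\Pr(|X/\mu-1|\ge\eta)\le2e^{-\beta}$. In particular, $\Pr(X>H)\le2e^{-\beta}$.

To see that $U\le2$, let the opponent play an optimal $H$-step policy in consecutive blocks of $H$ steps. Rewards are nonnegative and $V_H\le1$, so each block that is entered contributes at most 1 in expectation. From any counter value, the expected number of blocks entered is at most $1+\mu/H\le2$.

For the lower bound, put $H'=\lceil(1-\eta)\mu\rceil$. Then $H/3\le H'\le H$, $H-H'\le2\eta H$, and $\Pr(X<H')\le2e^{-\beta}$. Let the agent play an optimal $H'$-step policy. The reward collected in $t$ steps, plus $V_{H'-t}$ at the current state, is a submartingale. Stopping it at $\min\{X,H'\}$ and using $V_h\le1$ gives $U_M\ge V_{H'}-2e^{-\beta}$.

Finally, $V_h$ is nondecreasing in $h$, so
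$$\sum_{h=1}^H\|V_h-V_{h-1}\|_\infty\le\sum_sV_H(s)\le S.$$
The terms on the left are nonincreasing, because $T$ is nonexpansive. Hence $\|V_h-V_{h-1}\|_\infty\le S/h$, and $V_H-V_{H'}\le S(H-H')/H'\le6S\eta$. □

**Proof of Theorem 5.** We first check that $V_H\ge4/5$ when $pqH=30$. Let the courier dash with probability $p/10$. Against $guard$, delivery is at least nine times as likely as capture, and against $jam$ there is no capture. So the probability of capture is at most $1/10$. Each step ends the run with probability at least $pq/10=3/H$, so time runs out with probability at most $e^{-3}$. Thus $V_H\ge1-1/10-e^{-3}>4/5$.

Define $n_0=5$ and $n_{\ell+1}=60\cdot8^{n_\ell}n_\ell$. Then $8n_{\ell+1}\le2^{8n_\ell}$. Hence there is an integer constant $c_0$ such that $H\ge30\cdot2^{n_L}$ for $L=\min\{K,\log^*H-c_0\}$.

Draw $u$ uniformly from $\{1,\dots,n_L\}$, and put $p=2^{-u}$ and $q=30/(pH)\le1$. Partition $\{1,\dots,n_L\}$ into nested blocks of consecutive integers, of lengths $n_{L-1},\dots,n_0$.

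In episode $k\le L$, put $n=n_{L-k}$, and let $\{v+1,\dots,v+n\}$ be the block of length $n$ that contains $u$. Let $x_1,\dots,x_H$ be the dash probabilities chosen by the learner. The opponent plays $guard$ at step $t$ if $x_t\ge2^{n-v}$, and $jam$ otherwise.

Consider the auxiliary process with this same opponent, in which deliveries never succeed. Couple it with the real process up to the first delivery. The probability of a real delivery in the first $L$ episodes is at most the expected sum of the delivery probabilities along the auxiliary process.

In the auxiliary process, the past before episode $k$ depends on $u$ only through its block of length $n_{L-k+1}$. So, given that past and the learner's policy, $v$ is uniform on $60\cdot8^n$ distinct integers. We bound the two kinds of delivery in this episode.

- Every $guard$ step ends the episode with probability at least $2^{n-v}$. The expected number of such steps is therefore at most $2^{v-n}$. Since $p\le2^{-v}$, they contribute at most $2^{-n}$.
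- Since $q\le30\cdot2^{v+n}/H$, the $jam$ steps contribute at most
$$\frac{30\cdot2^n}{H}\sum_{t=1}^H2^vx_t\,\mathbf 1[2^vx_t<2^n].$$
For fixed $t$, the sum of $2^vx_t\,\mathbf 1[2^vx_t<2^n]$ over distinct integers $v$ is at most $2^{n+1}$. The average over $v$ is thus at most $60\cdot4^n/(60\cdot8^n)=2^{-n}$.

The probability of any delivery in the first $L$ episodes is consequently at most $\sum_\ell2\cdot2^{-n_\ell}\le1/8$. The expected regret in these episodes is at least $(4/5-1/8)L\ge L/2$. Afterwards the opponent plays optimally, so the expected regret does not decrease. Some value of $u$ attains at least the average. □

**Proof of Proposition 6.** The outcomes of successive executions of a move $c$ can be drawn in advance, independently of each other. If $P(o\mid c)>0$, the number $N_i$ of executions up to the $i$-th occurrence of $o$ is a sum of $i$ geometric variables, with $\mathbf EN_i=i/P(o\mid c)$. For $i_0\le i\le m$, inequality (1) gives $|P(o\mid c)N_i/i-1|\le\varepsilon_i$, except with probability $2e^{-\beta}$. This is the validity condition for the estimate $i/N_i$. Outcomes of probability zero never become known. By (2), $dm\le4SMK\le4K^3$, so the total failure probability is at most $8K^3e^{-\beta}\le K^{-2}$.

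Now let the estimates be valid. Since the true probabilities sum to 1,
$$Q^\circ(a,b)=Z(s)-W_j(s)+\sum_oP(o\mid c)\Delta(o).$$
For a known outcome, validity and $\varepsilon\le\frac12$ give $\hat P\le2P$ and
$$0\le\hat P\,(\Delta+\varepsilon|\Delta|)-P\Delta\le2\varepsilon\hat P|\Delta|\le4\varepsilon P|\Delta|.$$
The other outcomes contribute between $-2G(c)$ and $3G(c)$ to $Q^\circ$. This proves both inequalities.

Suppose the recharge lowers $W_j(s)$ to 0. Since $\Delta(o)\ge-Z(s)$ and $Z(s)\ge0$, we then have
$$Q(a,b)\ge Z(s)+\sum_{o\text{ known}}P(o\mid c)\Delta(o)\ge0.$$
So the right endpoint in line 5 makes $\operatorname{val}Q\ge0$. By continuity, a least such $\rho$ exists. □

**Proof of Proposition 7.** At most $SM$ table entries change. They start at 2, only decrease, and stay nonnegative. Hence $\sum_t\kappa\rho_t\le2SM$.

The accounts initially hold at most $SAB$ in total, and they receive $AB\sum_t\rho_t\le2SABM/\kappa$. Step $t$ withdraws $g_t(c_t)/2$, and no balance becomes negative. This gives the second bound.

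Given the past and $c_t$, the number $G_t(c_t)$ is the probability that $o_t$ is not yet known. Each pair $(c,o)$ occurs at most $i_0$ times before it is known. This gives the third bound. □

**Proof of Proposition 8.** Define the total deficit of the accounts by
$$D=\sum_c\max\{G(c)-g(c),\,0\}.$$
Initially $e=D=0$. We show that a counted step $t$ increases $e+\kappa D$ by at most $\kappa G_t(c_t)$.

Halving $g(c_t)$ increases $D$ by at most $G_t(c_t)$, because the term of $c_t$ always lies in $[0,G_t(c_t)]$. Updating the estimates can only decrease $G$, and hence $D$. Neither operation changes $e$. It remains to show that a recharge does not increase $e+\kappa D$.

Perform the recharge at $(j,s)$ continuously, with a parameter running from 0 to $\rho$. Let $\rho_0$ be the smaller of $\rho$ and the largest deficit of an account of $s$ before the recharge. While the parameter runs from 0 to $\rho_0$, the deficit $D$ falls by at least $\rho_0$, and $e$ rises by at most $\kappa\rho_0$.

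At any parameter in $[\rho_0,\rho)$, all accounts of $s$ satisfy $g(c)\ge G(c)$. So $Q\ge Q^\circ$ by Proposition 6. Also $\operatorname{val}Q<0$, by the minimality of $\rho$. By the definition of $e$, we have $Z\ge(1-\lambda)U_j+\lambda U_{j-1}-e$. Since $U$ is a subsolution,
$$0>\operatorname{val}Q^\circ=(TZ)(s)-W_j(s)\ge U_j(s)-e-W_j(s).$$
Thus $U_j(s)-W_j(s)<e$. The maximum defining $e$ is therefore attained at another entry, and the other entries do not change. So $e$ is constant on $[\rho_0,\rho)$ and, by continuity, on $[\rho_0,\rho]$. The deficit does not increase there either.

Summing over the steps and using $D\ge0$ proves the claim. □

**Proof of Proposition 9.** The expected number of steps is finite, all summands below are bounded, and whether a step is counted is decided before it is made. So we may replace summands by their conditional expectations. Let $\mathbf E_t$ be the expectation given the past, the recharge of step $t$, and $b_t$.

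*The gain of a step.* Let $W^t$ be the table after the recharge of step $t$. Let $j_t$ and $j'_t$ be the counter before and after the step, and put
$$X_t=r_t+W^t_{j'_t}(s'_t)-W^t_{j_t}(s_t).$$
The tick is independent of the outcome, so $\mathbf E_tX_t=\mathbf E_tQ^\circ_t(a_t,b_t)$. The action $a_t$ is drawn from an optimal strategy for $Q_t$, and $\operatorname{val}Q_t\ge0$. Proposition 6 therefore gives
$$\mathbf E_tX_t\ge-\mathbf E_t\,\xi_t(c_t).\tag{3}$$

Between two steps of an episode, the table changes only by the next recharge. Summing over the counted steps of a counted episode $k$ gives
$$\sum_{t\in k}X_t=\sum_{t\in k}r_t+w_k^{\rm end}-w_k^{\rm start}+\sum_{t\in k}\kappa\rho_t.\tag{4}$$
Here $w_k^{\rm start}$ is $W_M(s^k)$ before the first recharge, and $w_k^{\rm end}\in[0,2]$ is the entry reached by the last counted step. By Proposition 7, $\mathbf E\sum_tX_t\le R+2K+2SM$.

*The drift.* Put $\delta_t=\mathbf E_t[Z_t(s'_t)-Z_t(s_t)]$. Then
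$$\delta_t=\mathbf E_tX_t-\mathbf E_tr_t+\lambda\big(W^t_{j_t}(s_t)-W^t_{j_t-1}(s_t)\big).$$
By (3), $|\mathbf E_tX_t|\le\mathbf E_tX_t+2\,\mathbf E_t\xi_t(c_t)$. The sum $\mathbf E\sum_t\lambda$ is the expected number of ticks, which is at most $MK$. Using $S\le K$, we obtain
$$\mathbf E\sum_t|\delta_t|\le(R+2K+2SM)+2\Xi+R+2MK\le2R+2\Xi+6MK.\tag{5}$$

*The variation.* Define two quantities in $[0,2S]$:
$$\Phi_t=\sum_{x\in\mathcal S}|Z_t(s_t)-Z_t(x)|,\qquad \Phi'_t=\sum_{x\in\mathcal S}|Z_t(s'_t)-Z_t(x)|.$$
The term for $x=s_t$ grows from 0 to $|Z_t(s'_t)-Z_t(s_t)|$. By Jensen's inequality, each other term decreases in expectation by at most $|\delta_t|$. Hence
$$\mathbf E_t|Z_t(s'_t)-Z_t(s_t)|\le\mathbf E_t\Phi'_t-\Phi_t+S|\delta_t|.\tag{6}$$

Split the counted steps into maximal segments with the same episode and the same counter. There are at most $MK$ segments. Within a segment, $s_{t+1}=s'_t$, and $Z_{t+1}$ differs from $Z_t$ only at this state, by at most $\kappa\rho_{t+1}$. So $\Phi'_t-\Phi_{t+1}\le S\kappa\rho_{t+1}$. Telescoping within each segment gives
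$$\sum_t(\Phi'_t-\Phi_t)\le2SMK+2S^2M\le4SMK.$$

Together with (5), (6), and $|\Delta_t(o_t)|\le r_t+|Z_t(s'_t)-Z_t(s_t)|$, this yields
$$\Lambda\le R+4SMK+S(2R+2\Xi+6MK)\le S(3R+2\Xi+10MK).\qquad□$$

**Proof of Theorem 10.** Put $F=S^{3/2}AB\sqrt{\beta MK}$. The left side of the claim is at most $2K$. If any inequality in (2) fails, then $K=O(F)$, and we are done. If $R>2K$, then the left side is negative. So assume (2) and $R\le2K$.

*Bounding $\Xi$.* The first part of $\xi_t(c_t)$ is four times the conditional expectation of
$$\varepsilon_t(c_t,o_t)\,|\Delta_t(o_t)|\,\mathbf 1[o_t\text{ is known for }c_t].$$
For each pair $(c,o)$ and each $i<m$, the pair occurs at most once while its radius is $\varepsilon_i$. These occurrences contribute at most $3d\sum_{i<m}\varepsilon_i\le6d\sqrt{3\beta m}$ in total. All other occurrences of known outcomes have radius $\varepsilon_m$, and they contribute at most $\varepsilon_m\Lambda$ in expectation. With Proposition 7, we get $\Xi\le\Xi_0+4\varepsilon_m\Lambda$, where
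$$\Xi_0=24d\sqrt{3\beta m}+6SAB\,(1+2M/\kappa)+2d\,i_0.$$

Proposition 9 and $R\le2K$ give $\Lambda\le S(2\Xi+16MK)$. Since $\Xi$ is finite and $8S\varepsilon_m\le\frac12$, it follows that
$$\Xi\le2\Xi_0+128\,S\varepsilon_mMK.$$
By the choice of $m$ and $\kappa$ and by (2), each of $d\sqrt{\beta m}$, $S\varepsilon_mMK$, $SABM/\kappa$, $SAB$, and $d\,i_0$ is $O(F)$. Thus $\Xi=O(F)$.

*Bounding the regret.* For a counted episode, let $e_k$ be the value of $e$ at its start. Then $U_M(s^k)\le w_k^{\rm start}+e_k$. Rewards are nonnegative, so (4) gives
$$U_M(s^k)-R_k\le e_k-\sum_{t\in k}X_t+w_k^{\rm end}+\sum_{t\in k}\kappa\rho_t.$$

Summed over the counted episodes, the terms on the right are bounded as follows.

- By Propositions 7 and 8, the terms $e_k$ contribute at most $K\kappa\,d\,i_0$ in expectation.
- By (3), the terms $-X_t$ contribute at most $\Xi$ in expectation.
- The recharges contribute at most $2SM$.
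- We have $w_k^{\rm end}=0$, unless the episode is cut or the estimates become invalid during it.

An episode that is not counted contributes at most 2. So invalid estimates cost at most $2K\cdot K^{-2}$ in expectation, by Proposition 6. Altogether, the left side of the claim is at most
$$K\kappa\,d\,i_0+\Xi+2SM+2/K+2\,\mathbf E[\text{number of cut episodes}].$$
Finally, $K\kappa\,d\,i_0=O(F)$ by the choice of $\kappa$, and $SM=O(F)$ because $M\le K$. □

**Proof of Theorem 11.** (a) Apply Theorem 10 with the clock $(1,0)$ and $U_1=V$. No episode is cut.

(b) Put $F'=S^{5/4}(AB)^{1/2}K^{3/4}\sqrt\beta$. If $K<144\,\beta^2S^5(AB)^2$, then every learner has regret at most $K=O(F')$.

Otherwise, let $M=\lceil\sqrt{K/S}/(AB)\rceil$. Then $M\ge12\beta$ and $M\le2\sqrt{K/S}/(AB)$. Consequently,
$$S^{3/2}AB\sqrt{\beta MK}=O(F')\qquad\text{and}\qquad SK\sqrt{\beta/M}=O(F').$$

If $H<2M$, use the clock $(H,1)$ with $U_j=V_j$. No episode is cut, and Theorem 10 gives regret $O(F')$.

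If $H\ge2M$, use the clock and the subsolution of Proposition 3. The expected number of cut episodes is at most $2Ke^{-\beta}$. Theorem 10 then gives
$$\mathit{Regret}\le C\,S^{3/2}AB\sqrt{\beta MK}+4Ke^{-\beta}+K\big(6S\sqrt{3\beta/M}+2e^{-\beta}\big)=O(F').\qquad□$$
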